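\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\facloc}{\textsc{FacLoc}}
\newcommand{\pmedian}{$p$\textsc{Median}}
\newcommand{\pcenter}{$p$\textsc{Center}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\td}{\tilde{d}}
\newcommand{\tr}{\tilde{r}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Near-Optimal Clustering in the $k$-machine Model via Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandyapadhyay, Inamdar, Pai, and Pemmaraju (ICDCN 2018) gave randomized $\tO(n/k)$-round algorithms in the \emph{$k$-machine model} that approximate \emph{uncapacitated facility location}, \emph{$p$-median}, and \emph{$p$-center} within factors $3+\epsilon$, $6+\epsilon$, and $2+\epsilon$. The metric is given by an undirected $n$-vertex graph, and edge weights and opening costs are polynomially bounded non-negative integers. They also showed that $\tilde\Omega(n/k)$ rounds are needed if the host of each open facility must learn its clients. We give a simpler proof of these results, with the same factors.

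The main observation is that the Mettu--Plaxton radius of a vertex is the median of a random shortest path distance: if a search starts at every vertex after an exponential delay whose half-life is the opening cost of $i$, then the median time at which $i$ is first reached is exactly its radius. This makes neighborhood-size estimation unnecessary. The facility location guarantee then follows from one inequality per client. We also supply an argument, missing from the earlier proof, that makes the reduction from $p$-median work with approximate radii. Apart from standard tail bounds, our only black box is the approximate shortest path algorithm that the earlier proof also uses.
\end{abstract}

\section{Introduction}

A \emph{clustering} problem asks for a few representatives of a data set such that every point lies near one of them. When the points are the vertices of a large graph stored on many machines, even the distances are expensive to obtain. Bandyapadhyay, Inamdar, Pai, and Pemmaraju \cite{BIPP} showed that a polylogarithmic number of approximate shortest path computations reveal enough of the metric to approximate three classical clustering problems. This gives algorithms of nearly optimal round complexity in the \emph{$k$-machine model} of Klauck et al.~\cite{KNPR}.

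Their central result is an implementation of the facility location algorithm of Mettu and Plaxton \cite{MP}. That algorithm needs, for each vertex $i$, the radius $r$ at which $\sum_j \max\{0, r-d(i,j)\}$ equals the opening cost of $i$. In \cite{BIPP} this sum is reconstructed from estimates of the sizes of the balls around $i$ at all scales. In this paper we observe that the sum is, up to a constant factor, the logarithm of a probability that a single shortest path computation samples for all $i$ at once. We build a short proof of the results of \cite{BIPP} on this fact.

\subsection{Problem Definitions}

Let $G=(V,E)$ be a connected, undirected, edge-weighted graph on $n$ vertices, with shortest path distance $d$. We write $d(j,S)=\min_{s\in S}d(j,s)$, $\cost(S)=\sum_{j\in V}d(j,S)$, and $x^+=\max\{0,x\}$. Each problem asks for a nonempty set $S\subseteq V$ of \emph{open facilities}. In \facloc, vertex $i$ has an opening cost $f_i$, and we minimize $\cost(S)+\sum_{i\in S}f_i$. In \pmedian\ and \pcenter\ we require $|S|=p$, and we minimize $\cost(S)$ and $\max_j d(j,S)$, respectively. The optimal value is denoted $\OPT$.

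As in \cite{BIPP}, the input numbers are polynomially bounded. We take edge weights and opening costs to be integers between $0$ and $n^{O(1)}$.

\subsection{The $k$-machine Model and Input-Output Specification}
\label{sec:model}

There are $k$ machines, $2\le k\le n$. In each synchronous round, every machine may send $O(\log n)$ bits to every other machine. Each vertex has an $O(\log n)$-bit ID and is \emph{hosted} by an independent, uniformly random machine. The host knows the opening cost of the vertex, its incident edges, and the hosts of its neighbors. With high probability (w.h.p.), meaning $1-n^{-c}$ for any desired constant $c$, each machine hosts $\tO(n/k)$ vertices.\footnote{The notations $\tO$ and $\tilde\Omega$ hide polylogarithmic factors in $n$. The accuracy parameters $\epsilon$ and $\delta$ are sufficiently small positive constants. In error terms such as $O(\epsilon)$, the hidden constants are absolute.}

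The output consists of $S$ and a connection from each vertex (\emph{client}) to an open facility. The host of a client must know its facility, and the host of an open facility must know all of its clients, in both cases along with their hosts. Like the algorithms of \cite{BIPP}, ours connect each client to an approximately nearest open facility. Our theorems bound the cost of the connections actually made.

\subsection{Our Results}

We prove the following results of \cite{BIPP} in the setting just described. The three algorithms succeed w.h.p.\ and take $\tO(n/k)$ rounds for every constant $\epsilon>0$.
\begin{itemize}
\item Under the above output requirement, a polynomial-factor approximation to any of the three problems needs $\tilde\Omega(n/k)$ rounds (Theorem~\ref{thm:lb}).
\item \facloc\ has a $(3+\epsilon)$-approximation. More strongly, for any given $\beta\in[1,3/2]$ one can find a solution whose connection cost $C$ and opening cost $F$ satisfy $C+2\beta F\le 3(1+\epsilon)\OPT$ (Theorem~\ref{thm:fl}, which is Theorem~3 of \cite{BIPP}).
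\item \pmedian\ has a $(6+\epsilon)$-approximation (Theorem~\ref{thm:median}).
\item \pcenter\ has a $(2+\epsilon)$-approximation (Theorem~\ref{thm:center}).
\end{itemize}

The proof for \facloc\ is simpler in three ways. First, a one-line identity (Lemma~\ref{lem:identity}) and a sample median replace Cohen's size estimator, its adaptation to rounded ranks and approximate distances, and the discretized sums that turn ball sizes into radii. Second, the greedy phase is analyzed directly in a paragraph, with no appeal to an outside analysis of a maximal independent set algorithm. Third, one inequality (Lemma~\ref{lem:client}) replaces the appendix of primal-dual lemmas and its four-case analysis. For the lower bound, one counting argument covers all three problems.

In one place we say more than \cite{BIPP}. The reduction from \pmedian\ does not follow from the \facloc\ guarantee as stated, because it cannot absorb a factor $1+\epsilon$ on the opening costs. Lemma~\ref{lem:recenter} closes this gap.

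\subsection{Related Work}

We keep the plan of \cite{BIPP}, which is to compute radii and then select facilities greedily. It comes from Mettu and Plaxton \cite{MP} and from Thorup's version for graphs \cite{Thorup}, which uses Cohen's size estimation \cite{Cohen}. The parameter $\beta$ and the dual solution are due to Archer, Rajagopalan, and Shmoys \cite{ARS}, and Lemma~\ref{lem:client} condenses their case analysis. The later work of Inamdar, Pai, and Pemmaraju \cite{IPP} on outliers builds on \cite{BIPP} and retains that case analysis.

Lemma~\ref{lem:identity} is a discrete form of the classical formula for the probability that a point is uncovered in the Kolmogorov--Johnson--Mehl growth model \cite{Kol,JM}. Minima of random ranks are used to estimate sizes in \cite{Cohen} and distance-weighted sums in \cite{CK}. Miller, Peng, and Xu \cite{MPX} use exponentially shifted shortest paths to decompose graphs, and An, Norouzi-Fard, and Svensson \cite{ANS} use exponential clocks to round facility location LPs. We have not found the connection to Mettu--Plaxton radii in the literature.

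Our greedy phase is a variant of the one in \cite{BIPP}. It combines Luby-style marking \cite{Luby}, the doubling probabilities of Afek et al.~\cite{Afek}, and the splitting of sources by ID bits, which \cite{BIPP} credits to \cite{Thorup}. Degree halving is a standard way to analyze such schemes. The reduction from \pmedian\ is due to Jain and Vazirani \cite{JV}, and we round as in \cite[Section 7.7]{WS}. Czumaj et al.~\cite{CJJLW} discuss how fragile this reduction is under approximation, and give a robust fractional algorithm with constant ratio. Our remedy uses the folklore fact that a random member of a cluster is a $2$-approximate median in expectation. The reduction from \pcenter\ is the threshold method of Hochbaum and Shmoys \cite{HS}.

\section{Lower Bound Results}

As in \cite{KNPR,BIPP}, we force some machine to learn $\Omega(n)$ random bits. We spread these bits along two paths, so that it does not matter which vertices are opened.

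\begin{theorem}\label{thm:lb}
Let $1\le\alpha\le n^{O(1)}$. Suppose a public-coin algorithm computes, with probability bounded away from $0$, an $\alpha$-approximation to \facloc, or to \pmedian\ or \pcenter\ with $p=2$, with output as in Section~\ref{sec:model}. Then its expected number of rounds is $\Omega(n/(k\log n))$ on some input.
\end{theorem}
\begin{proof}
Let $m=\lfloor n/2\rfloor$, take vertices $u_i,u_i'$ for $1\le i\le m$, and choose $X\in\{0,1\}^{m-1}$ uniformly. Add the unit edges $u_iu_{i+1}$ and $u_i'u_{i+1}'$ if $X_i=0$, and the unit edges $u_iu_{i+1}'$ and $u_i'u_{i+1}$ if $X_i=1$. If $n$ is odd, attach one more vertex to $u_1$ by a unit edge. Call the two components \emph{sides}, and join them by an edge $u_1u_1'$ of weight $L=\lceil\alpha n^2\rceil+1$. For \facloc, the opening cost is $0$ at $u_1$ and $u_1'$, and $L$ elsewhere.

Opening $u_1$ and $u_1'$ costs at most $n^2$, so an $\alpha$-approximate solution costs less than $L$. It therefore has exactly two clusters, namely the sides. The host of an open facility can then name $X$, since $X_i=0$ exactly when $u_i$ and $u_{i+1}$ are on the same side.

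A machine's input does not depend on $X_i$ if it hosts none of $u_i,u_i',u_{i+1},u_{i+1}'$. This has probability at least $1/16$, independently over odd $i$. By Chernoff and union bounds, with probability $1-o(1)$ every machine misses at least $n/100$ bits in this way. Fix such a choice of hosts, and fix the coins. Given its input, a machine has $2^{O(tk\log n)}$ possible views of the first $t$ rounds. So the probability that some machine names $X$ within $t$ rounds is at most $k\cdot 2^{O(tk\log n)-n/100}$. This is $o(1)$ for $t=\lfloor cn/(k\log n)\rfloor$ and a small constant $c>0$. Hence the algorithm takes more than $t$ rounds with probability bounded away from $0$.
\end{proof}

\section{Technical Preliminaries}

In the \emph{Broadcast Congested Clique}, each vertex is a processor that knows its incident edges and, in each round, sends one $O(\log n)$-bit message to everyone. We use the following result, as does \cite{BIPP}.

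\begin{theorem}[Becker et al.~\cite{BKKL}]\label{thm:sssp}
Let $0<\delta\le 1$, and fix a source in a connected undirected graph with polynomially bounded non-negative integer weights. In $\delta^{-O(1)}\mathrm{poly}(\log n)$ rounds of the Broadcast Congested Clique one can compute, w.h.p., a spanning tree in which the distance from the source to each vertex is at most $1+\delta$ times the distance in the graph.
\end{theorem}

Give each vertex $u$ a \emph{delay} $x_u\in[0,\infty]$, at least one of them finite. The \emph{arrival time} at $v$ is
\[
T(v)=\min_{u\in V}\,\bigl(x_u+d(u,v)\bigr).
\]
A \emph{search} returns, for every $v$, a vertex $\pi(v)$ and a number $\tilde T(v)$ such that
\[
T(v)\;\le\; x_{\pi(v)}+d(\pi(v),v)\;\le\;\tilde T(v)\;\le\;(1+\delta)\,T(v).
\]
A \emph{search from $S$} has delay $0$ on $S$ and $\infty$ elsewhere. In this case we write $\td(v,S)$ for $\tilde T(v)$, and we put $\td(v,\emptyset)=\infty$.

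\begin{lemma}\label{lem:search}
Suppose one machine knows the delays, and the finite delays are multiples of $1/N$ in $[0,n^{O(1)}]$ for an integer $N\le n^{O(1)}$. Then w.h.p.\ all machines can learn the result of a search in $\tO(n/k)$ rounds.
\end{lemma}
\begin{proof}
A machine can publish $\tO(n)$ bits in $\tO(n/k)$ rounds, by sending an equal share to each machine to relay. Publish the delays. Add a dummy source with an edge of weight $x_u$ to each $u$ of finite delay, scale the weights to integers, and apply Theorem~\ref{thm:sssp}. Each broadcast round is simulated in $\tO(n/k)$ rounds, with every machine sending the messages of its vertices to all others. The tree edges are announced in the same way. Let $\tilde T(v)$ be the length of the tree path to $v$, and let $\pi(v)$ be the first vertex on it after the source.
\end{proof}

We can now forget about the machines. In $\tO(n/k)$ rounds, one machine learns the vertices, their hosts, their opening costs, and a positive integer $U\le n^{O(1)}$ bounding all distances. It runs a sequential algorithm that accesses $G$ only through searches, and it publishes the solution. \emph{It suffices to use $\mathrm{poly}(\log n)$ searches.} We assume from now on that every search meets its specification. Within that specification, its errors may be arbitrary.

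\section{Facility Location in $\tO(n/k)$ rounds}

Fix $\beta\in[1,3/2]$ and let
\[
g_i(r)=\sum_{j\in V}\bigl(r-d(i,j)\bigr)^+ .
\]
On $[0,\infty)$ this function is continuous and strictly increasing, with $r\le g_i(r)\le nr$ and $g_i(\lambda r)\ge\lambda g_i(r)$ for $\lambda\ge1$. The \emph{radius} $r_i\ge0$ is defined by $g_i(r_i)=\beta f_i$. We say that client $j$ \emph{pays} $w_{ij}=(r_i-d(i,j))^+$ to $i$, so that $\sum_j w_{ij}=\beta f_i$.

The Mettu--Plaxton algorithm scans the vertices by increasing radius and opens $i$ unless an open facility lies within distance $2r_i$. We show how to approximate the radii, then how to approximate the scan, and finally we bound the cost.

\subsection{Reducing Radius Computation to Shortest Paths}

A random delay $x$ has \emph{half-life} $h$ if $\Pr[x>t]=2^{-t/h}$ for all $t\ge0$.

\begin{lemma}\label{lem:identity}
If the delays are independent with half-life $h$, then $\Pr[T(i)>r]=2^{-g_i(r)/h}$ for all $i$ and $r\ge 0$. In particular, if $h=\beta f_i>0$, then $r_i$ is the median of $T(i)$.
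\end{lemma}
\begin{proof}
$\Pr[T(i)>r]=\prod_j\Pr[x_j>r-d(i,j)]=\prod_j 2^{-(r-d(i,j))^+/h}$.
\end{proof}

Vertices with nearly equal opening costs can share their samples, which gives Algorithm~\ref{alg:radii}. In both of our algorithms, $c$ is a sufficiently large constant.

\begin{algorithm2e}[ht]
\caption{\textsc{Radii}\label{alg:radii}}
\For{$h=1,\,1+\delta,\,(1+\delta)^2,\ldots$ up to $\beta\max_i f_i$}{
Run $\lceil c\,\delta^{-2}\log n\rceil$ searches, each with fresh independent delays of half-life $h$, rounded up to multiples of $1/\lceil n/\delta\rceil$\;
For each $i$ with $h\le\beta f_i<(1+\delta)h$, let $m_i$ be the median of the values $\tilde T(i)$\;
}
Let $\tr_i$ be $(1+\delta)^2m_i$ rounded up to an integer power of $1+\delta$, or $0$ if $f_i=0$\;
\end{algorithm2e}

\begin{lemma}\label{lem:radii}
Algorithm~\ref{alg:radii} uses $\mathrm{poly}(\log n)$ searches. W.h.p., $r_i\le\tr_i\le(1+\delta)^6r_i$ for all $i$, and the $\tr_i$ take $O(\delta^{-1}\log n)$ distinct values.
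\end{lemma}
\begin{proof}
W.h.p.\ all delays are at most $hn$, so Lemma~\ref{lem:search} applies. If $f_i=0$, then $r_i=0$. Otherwise $1/n\le r_i\le\beta f_i$, and the value $h$ used for $i$ satisfies
\[
g_i\bigl(r_i/(1+\delta)^2\bigr)\le h/(1+\delta)
\qquad\text{and}\qquad
g_i\bigl((1+\delta)r_i\bigr)\ge(1+\delta)h .
\]
Let $T(i)$ be the arrival time for the unrounded delays. By Lemma~\ref{lem:identity}, it falls below the interval $[r_i/(1+\delta)^2,\,(1+\delta)r_i]$ with probability at most $1/2-\Omega(\delta)$, and the same holds for falling above it. By Hoeffding's inequality, the sample median of $T(i)$ lies in this interval w.h.p. Rounding adds at most $\delta/n\le\delta r_i$ to each delay, so $T(i)\le\tilde T(i)\le(1+\delta)(T(i)+\delta r_i)$. Hence $r_i/(1+\delta)^2\le m_i\le(1+\delta)^3r_i$, and the claims follow.
\end{proof}

\subsection{Implementing the Greedy Phase}

Algorithm~\ref{alg:greedy} takes a threshold $\rho_v\ge0$ for each vertex and handles the vertices of equal threshold together. Each line that mentions $\td$ makes one search.

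\begin{algorithm2e}[ht]
\caption{\textsc{Greedy}\label{alg:greedy}}
$S:=\emptyset$\;
\For{each threshold value $\rho$, in increasing order}{
$W:=\{v:\rho_v=\rho\text{ and }\td(v,S)>(1+\delta)^2\rho\}$\;
\For{$\Delta=2^{\lceil\log_2 n\rceil},\ldots,4,2,1$}{
\For{$\lceil c\log n\rceil$ iterations}{
Mark each vertex of $W$ independently with probability $1/(4\Delta)$, and let $R$ be the marked set\;
\For{each bit position of the IDs}{
Let $R_0$ be the set of vertices now in $R$ with a $0$ in this position\;
Remove from $R$ each $v\notin R_0$ with $\td(v,R_0)\le(1+\delta)\rho$\;
}
$S:=S\cup R$\;
Remove from $W$ each $v$ with $\td(v,S)\le(1+\delta)^2\rho$\;
}
}
}
\Return{$S$}
\end{algorithm2e}

\begin{lemma}\label{lem:greedy}
If the thresholds take $\mathrm{poly}(\log n)$ distinct values, then Algorithm~\ref{alg:greedy} uses $\mathrm{poly}(\log n)$ searches, and w.h.p.:
\begin{itemize}
\item[(a)] $d(s,t)>\max\{\rho_s,\rho_t\}$ for all distinct $s,t\in S$;
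\item[(b)] for every $i\in V$ there is $t\in S$ with $\rho_t\le\rho_i$ and $d(i,t)\le(1+\delta)^2\rho_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Each loop has polylogarithmic length. Two vertices that join $S$ together both survived the test for a bit in which they differ, so their distance exceeds the current $\rho$. A vertex of $W$ is also farther than $\rho$ from all earlier members of $S$, whose thresholds are at most $\rho$. This proves (a). A vertex of threshold $\rho$ that is left out of $W$ or removed from it satisfies (b). So it remains to show that $W$ becomes empty.

Let $N(v)=\{u\in W: d(u,v)\le(1+\delta)\rho\}$, a set that only shrinks. We claim that $|N(v)|\le\Delta$ for all $v\in W$ when stage $\Delta$ begins. This is clear for the first stage. Suppose that $v\in W$ has $|N(v)|>\Delta/2$ at the start of an iteration of stage $\Delta$. Each $u\in N(v)$ is the only marked vertex of $N(u)\cup N(v)$ with probability at least $\frac1{4\Delta}\bigl(1-\frac{2\Delta}{4\Delta}\bigr)=\frac1{8\Delta}$. These events are disjoint, so one of them occurs with probability at least $1/16$. In that case $u$ survives all the tests and joins $S$, and $v$ is removed from $W$. Hence, w.h.p., every $v$ still in $W$ at the end of the stage has $|N(v)|\le\Delta/2$, which proves the claim. Since $v\in N(v)$, no vertex remains after the stage $\Delta=1$.
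\end{proof}

\subsection{Putting It All Together}

Compute the $\tr_i$, run \textsc{Greedy} with $\rho_i=\gamma\tr_i$, and connect each client $j$ to the vertex $\pi(j)$ returned by a search from $S$. Here $\gamma=2$, but the next section needs a slightly larger value, so we allow any $\gamma\ge2$. Assume that the conclusions of Lemmas~\ref{lem:radii} and~\ref{lem:greedy} hold.

\begin{lemma}\label{lem:client}
For all $i,j\in V$,
\[
d(j,S)+\gamma\sum_{s\in S}w_{sj}\;\le\;(1+\delta)^8\bigl((1+\gamma)\,d(i,j)+\gamma w_{ij}\bigr).
\]
\end{lemma}
\begin{proof}
Take the facility $t$ that (b) provides for $i$. Both $\rho_t$ and $d(j,t)$ are at most $d(i,j)+(1+\delta)^8\gamma r_i$, and $r_i\le d(i,j)+w_{ij}$. So it suffices to bound the left side by $\max\{\rho_t,d(j,t)\}$.

This is immediate if $j$ pays nothing to $S$. Otherwise $j$ pays a positive amount to exactly one $s\in S$, by (a) and $\gamma\geq 2$. The left side is then at most $d(j,s)+\gamma(r_s-d(j,s))\le\rho_s-d(j,s)$. If $s=t$, this is at most $\rho_t$. If $s\ne t$, it is at most $d(s,t)-d(j,s)\le d(j,t)$, again by (a).
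\end{proof}

Let $v_j=\min_i\,(d(i,j)+w_{ij}/\beta)$. These are the dual values used in \cite{ARS,BIPP}.

\begin{theorem}\label{thm:fl}
For every constant $\epsilon>0$ and every $\beta\in[1,3/2]$, one can compute w.h.p., in $\tO(n/k)$ rounds, a solution to \facloc\ whose connection cost $C$ and opening cost $F$ satisfy
\[
C+2\beta F\;\le\;3(1+\epsilon)\sum_j v_j\;\le\;3(1+\epsilon)\,\OPT .
\]
\end{theorem}
\begin{proof}
Take $\gamma=2$ and choose $\delta$ with $(1+\delta)^9\le1+\epsilon$. Lemmas~\ref{lem:search}, \ref{lem:radii}, and~\ref{lem:greedy} give the round bound. Since $2\le3/\beta$, Lemma~\ref{lem:client} gives $d(j,S)+2\sum_{s\in S}w_{sj}\le3(1+\delta)^8v_j$. Summing over $j$ proves the first inequality, because $\sum_jw_{sj}=\beta f_s$ and $C\le(1+\delta)\cost(S)$. For the second, let $O$ be an optimal solution and sum the bound $v_j\le d(j,O)+\sum_{i\in O}w_{ij}/\beta$ over $j$.
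\end{proof}

\section{A $p$-median algorithm}

Jain and Vazirani \cite{JV} give every vertex the same opening cost $z$, find two nearby values of $z$ whose solutions have sizes on either side of $p$, and combine these solutions. The opening costs have to cancel in this argument. Theorem~\ref{thm:fl} would leave an error of $3\epsilon zp$, which can be far larger than the \pmedian\ optimum. We first remove this error and then carry out the reduction.

\subsection{Recentering Cheap Clusters}

Run the algorithm of the previous section with all $f_i$ equal to an integer $z\ge1$, and with
\[
\beta=1,\qquad\delta=\epsilon^3,\qquad\gamma=2+6\epsilon .
\]
Its last search yields clusters $P_s=\{j:\pi(j)=s\}$ and values $\td_j=\td(j,S)$. Let $D_s=\sum_{j\in P_s}\td_j$ and $Q_s=\{j\in P_s:\td_j\le\tr_s/2\}$; note that $s\in Q_s$. If $D_s\le\epsilon^2z$, let $s'$ be a uniformly random vertex of $Q_s$, and otherwise let $s'=s$. The \emph{recentered} set $S'=\{s':s\in S\}$ has the same size as $S$.

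The error to be removed is $O(\delta z)$ per cluster. It is negligible unless the cluster is very cheap both for us and for the optimum. In that case the optimum opens a facility next to $s$, and the two opening costs cancel exactly.

\begin{lemma}\label{lem:recenter}
For every nonempty $O\subseteq V$,
\[
(1-O(\epsilon))\,\E[\cost(S')]\;\le\;(3+O(\epsilon))\,\cost(O)+\gamma z\,(|O|-|S|).
\]
\end{lemma}
\begin{proof}
Let $\phi_j=(1+\gamma)d(j,O)+\gamma\sum_{i\in O}w_{ij}$, so that $\sum_j\phi_j=(3+6\epsilon)\cost(O)+\gamma z|O|$. Fix $s\in S$ and write $P,Q,D$ for $P_s,Q_s,D_s$. Put $D'=\E\sum_{j\in P}d(j,s')$ and $D^*=\sum_{j\in P}d(j,O)$. The lemma follows by summing over $s$ once we show
\begin{equation}\label{eq:goal}
(1-O(\epsilon))D'+\gamma z\;\le\;\sum_{j\in P}\phi_j+O(\epsilon)D^* .
\end{equation}
A vertex within distance $(1+2\epsilon)r_s$ of $s$ is farther than $(1+4\epsilon)r_s$ from the rest of $S$, by (a), and so belongs to $P$. Hence $\sum_{j\in P}w_{sj}=z$ and $|P|\,r_s\ge z$. Let $o_j$ be a vertex of $O$ nearest to $j$. Summing Lemma~\ref{lem:client} over $j\in P$, with $i=o_j$, gives
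\begin{equation}\label{eq:rough}
(1-O(\delta))(D+\gamma z)\;\le\;\sum_{j\in P}\phi_j .
\end{equation}
If $D>\epsilon^2z$, then $D'\le D$ and $\delta z\le\epsilon D$, so \eqref{eq:rough} implies \eqref{eq:goal}.

Now assume $D\le\epsilon^2z$. Then $|P\setminus Q|\le2D/r_s\le2\epsilon^2|P|$. For any vertex $o$, averaging the inequality $d(j,s')\le d(j,o)+d(s',o)$ over $s'\in Q$ therefore gives
\begin{equation}\label{eq:random}
D'\;\le\;(1+O(\epsilon))\Bigl(\sum_{j\in P}d(j,o)+\sum_{j\in Q}d(j,o)\Bigr).
\end{equation}

\textbf{Case 1.} $d(s,O)>\epsilon r_s$. Then $D^*\ge\epsilon r_s|P|-D\ge\epsilon z/2$, while $D'=O(\epsilon^2z)$ by \eqref{eq:random} with $o=s$. So $D'$ and $\delta z$ are both $O(\epsilon)D^*$, and again \eqref{eq:rough} implies \eqref{eq:goal}.

\textbf{Case 2.} Some $o\in O$ has $d(s,o)\le\epsilon r_s$. Then $g_o((1+\epsilon)r_s)\ge g_s(r_s)=z$, so $r_o\le(1+\epsilon)r_s$. All clients that pay to $o$ are thus within $(1+2\epsilon)r_s$ of $s$, and $\sum_{j\in P}w_{oj}=z$. By \eqref{eq:random}, it now suffices to show that $\phi_j-\gamma w_{oj}$ is at least $(1-O(\epsilon))\,d(j,o)$ for $j\in P$, and at least twice that for $j\in Q$. If $o_j=o$, it is at least $3d(j,o)$. If $o_j\ne o$, then Lemma~\ref{lem:client} with $i=o_j$ gives
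\[
(1+\delta)^8(\phi_j-\gamma w_{oj})\;\ge\; d(j,S)+w_{sj}\;\ge\;\frac{M}{1+\delta},
\qquad\text{where } M=d(j,s)+w_{sj}=\max\{d(j,s),r_s\}.
\]
Finally, $d(j,o)\le d(j,s)+\epsilon r_s$. This is at most $(1+\epsilon)M$ for $j\in P$, and at most $(1/2+O(\epsilon))M$ for $j\in Q$.
\end{proof}

\subsection{Opening Exactly $p$ Facilities}

\begin{lemma}[after \cite{JV,WS}]\label{lem:round}
Let $A,B\subseteq V$ with $1\le|A|\le p<|B|$, and define $a,b\ge0$ by $a+b=1$ and $a|A|+b|B|=p$. With one search we can find a random set of $p$ vertices whose expected cost is at most $2(1+\delta)(a\,\cost(A)+b\,\cost(B))$.
\end{lemma}
\begin{proof}
If $a\ge1/2$, return any superset of $A$ of size $p$. Otherwise search from $B$, and extend $\pi(A)$ to a set $B_0\subseteq B$ of size $|A|$. Return $B_0$ together with a uniformly random subset of $B\setminus B_0$ of size $p-|A|$. Each vertex of $B$ is opened with probability at least $b$. A client $j$ with $x=d(j,A)$ and $y=d(j,B)$ has $d(j,B_0)\le x+(1+\delta)(x+y)$. As $b>1/2$, its expected cost is at most
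\[
by+a(1+\delta)(2x+y)\;\le\;(1+\delta)(2ax+y)\;\le\;2(1+\delta)(ax+by).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:median}
For every constant $\epsilon>0$, a $(6+\epsilon)$-approximation to \pmedian\ can be computed w.h.p.\ in $\tO(n/k)$ rounds.
\end{theorem}
\begin{proof}
Assume $p<n$. Multiply the edge weights and $U$ by $\lceil n/\epsilon\rceil$, so that every nonzero cost is at least $n/\epsilon$. For $z=0$ take $S=S'=V$, which satisfies Lemma~\ref{lem:recenter} trivially. For $z=nU$ all radii are at least $U$, so $|S|=1$ by (a). Bisect this range of integers, keeping a set of size more than $p$ at the lower end and a set of size at most $p$ at the upper end. After $O(\log n)$ steps the ends are $z$ and $z+1$. Recenter their sets to obtain $B$ and $A$, respectively, and define $a,b$ as in Lemma~\ref{lem:round}.

Apply Lemma~\ref{lem:recenter} to both sets, with $O$ an optimal \pmedian\ solution, and add the two inequalities with weights $a$ and $b$. The terms involving opening costs add up to
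\[
\gamma a(z+1)(p-|A|)+\gamma bz(p-|B|)\;=\;\gamma a(p-|A|)\;\le\;3n .
\]
So Lemma~\ref{lem:round} yields $p$ facilities of expected cost at most $(6+O(\epsilon))\OPT+7n$. By Markov's inequality, the cost is at most $1+\epsilon$ times this bound with probability at least $\epsilon/2$. Repeat the recentering and rounding $O(\epsilon^{-1}\log n)$ times, search from each resulting set, and keep the solution with the least total estimated distance. W.h.p.\ its connections cost at most $(6+O(\epsilon))\OPT+8n$.

If $\OPT>0$, then $8n\le8\epsilon\,\OPT$. If $\OPT=0$, the cost is less than $n/\epsilon$ and hence zero. We used $\mathrm{poly}(\log n)$ searches, and rescaling $\epsilon$ finishes the proof.
\end{proof}

\section{A $p$-center algorithm}

As in \cite{BIPP}, this problem needs only the greedy phase.

\begin{theorem}\label{thm:center}
For every constant $\epsilon>0$, a $(2+\epsilon)$-approximation to \pcenter\ can be computed w.h.p.\ in $\tO(n/k)$ rounds.
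\end{theorem}
\begin{proof}
For an integer $\tau\ge0$, run \textsc{Greedy} with all thresholds equal to $2\tau$, and say that $\tau$ \emph{succeeds} if $|S|\le p$. Every $\tau\ge\OPT$ succeeds, because by (a) no two vertices of $S$ then lie in the same optimal cluster. Declare $-1$ a failure and bisect between $-1$ and $U$. After $O(\log n)$ runs we have a success at some $\tau$ and a failure at $\tau-1$. As $\OPT$ is an integer, $\tau\le\OPT$. Extend the set found for $\tau$ to $p$ vertices and search from it. By (b), every client is connected within distance $2(1+\delta)^3\OPT$, which is at most $(2+\epsilon)\OPT$ for small enough $\delta$.
\end{proof}

\section{Conclusions}

A Mettu--Plaxton radius is the median of an arrival time, so it can be estimated by the same shortest path routine that the rest of the algorithm already needs. Our upper bounds use the $k$-machine model only to run searches and to publish data. The lower bound, like that of \cite{BIPP}, relies on open facilities having to learn their clients. The question raised there, whether $\tO(n/k^2)$ rounds suffice under a weaker output requirement, is not addressed by our arguments.

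\end{document}
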